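\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{EXAMPLE}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\mlrf}{M$\Phi$RF\xspace}
\newcommand{\mlrfs}{M$\Phi$RFs\xspace}
\newcommand{\while}{\mathtt{while}}
\newcommand{\wdo}{\mathtt{do}}
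\newcommand{\eps}{\varepsilon}

\title{On Polynomial and Multiphase-Linear Ranking Functions
for Single-Path Linear-Constraint Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Amram and Genaim proved that a single-path linear-constraint loop with a
lexicographic-linear ranking function also has a multiphase-linear one (\mlrf),
of a kind that linear programming can find. We extend this equivalence, over
the rationals and the reals, to polynomials of arbitrary degree. Suppose that on
every real transition one of $k$ fixed polynomials of degree at most $m$ is
non-negative and strictly decreases. We prove that the loop then has a \mlrf
whose depth is bounded in terms of $k$, $m$ and the number of variables alone.
None of these three parameters can be dropped. It follows that, for such loops,
lexicographic-polynomial ranking functions and disjunctive transition invariants
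with polynomial ranks have exactly the power of \mlrfs, and imply a linear
iteration bound. Together with a recent theorem of Zhao, Zhao and Gan, this shows
that their existence, with no bound on degree or length, is coNP-complete. For
$m=1$ we improve the known depth bound from $3^k$ to $2^k-1$, and prove a lower
bound of $2^{\lceil k/2\rceil}-1$. The equivalence fails for integer loops, and
for quotients of polynomials.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A termination prover usually searches a fixed class of ranking functions, and
moves to a richer class when the search fails. Richer classes cost more to
search, so it is useful to know when they prove termination of more programs. We
study this question for \emph{single-path linear-constraint loops} (SLC loops),
whose transition relation is one conjunction of linear inequalities over the
current and the next values of the variables. Unless stated otherwise, the
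variables range over the rationals or the reals, and every state is a possible
initial state. An example is
\begin{equation}
\label{eq:intro}
\while~(x_1\ge 0)~\wdo~x_1'=x_1+x_2-1,\; x_2'=-x_2/2 .
\end{equation}
This loop has no linear ranking function, and there are two natural remedies.
One is to raise the degree: $2x_1+2x_2^2$ is non-negative under the guard and
drops by at least $4/3$ in each iteration. The other is to use several linear
functions: $\frac32x_1+x_2$ always decreases, and once it is negative, $x_1$
decreases too. We prove that for SLC loops the second remedy works whenever the
first does.

\paragraph*{Types of ranking functions.}
The pair $\tuple{\frac32x_1+x_2,\,x_1}$ is a \emph{multiphase-linear ranking
function} (\mlrf), a notion due to Leike and Heizmann~\cite{LH15}. The number of
components is called its \emph{depth}. Ben-Amram and Genaim~\cite{BG17} showed
that, for SLC loops, every lexicographic-linear ranking function can be turned
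into a \mlrf, and every \mlrf into a \emph{nested} one, without increasing the
depth. They deduced that a \mlrf of depth $d$ can be found in time polynomial in
$d$ and the size of the loop. They also proved that a \mlrf implies a linear
bound on the number of iterations.

Several other classes are in use. Polynomial and lexicographic-polynomial
ranking functions have been synthesized with templates~\cite{BMS05,Cousot05},
and without templates by Zhu and Kincaid~\cite{ZK24}, whose method is complete
relative to a weak theory of arithmetic. Piecewise ranking functions use
different expressions in different regions~\cite{LH15}. Disjunctive transition
invariants~\cite{PR04,CFM15} place the transitive closure of the loop inside a
finite union of ranking relations. All of these arguments supply a finite set of
functions such that, on each transition, \emph{some} member of the set is
non-negative and decreases. We call such a set a \emph{cover}. For an arbitrary
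relation a cover does not even imply termination.

\paragraph*{Complete solutions and complexity.}
The existence of a \mlrf without a depth bound was left open in~\cite{BG17}.
Ben-Amram, Dom\'enech and Genaim~\cite{BDG19} characterized the optimal depth by
a linear system, which we use throughout. Recently Genaim~\cite{Genaim26} decided
existence for affine loops, and Zhao, Zhao and Gan~\cite{ZZG26} proved it
coNP-complete for all SLC loops. The closest result to ours is
\cite[Theorem~19]{ZZG26}: a cover by $k$ \emph{affine} functions yields a \mlrf
of depth at most $3^k$. It settles a conjecture from the survey~\cite{BGOW26}. In
another direction, Karimov, Ouaknine and Worrell~\cite{KOW26} proved that every
terminating real SLC loop has a piecewise ranking function built from
\emph{quotients} of affine functions. Thus affine functions give only \mlrfs,
while their quotients give all terminating loops. We know of no earlier result
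that locates polynomials between these two extremes.

Our main result, Theorem~\ref{thm:main}, places them at the lower end.
\begin{quote}
\emph{There is a function $D$ such that every SLC loop in $n$ variables, whose
real transitions are covered by $k$ polynomials of degree at most $m$, has a
nested linear ranking function of depth at most $D(n,k,m)$.}
\end{quote}
This extends the equivalence of~\cite{BG17} from linear functions to polynomials
and from lexicographic tuples to covers. The bound does not involve the number of
constraints, the coefficients of the loop, or those of the polynomials. In
contrast, the depth of two-variable loops in general grows with their
coefficients~\cite{BG17,Genaim26}.

Consequently the linear program of~\cite{BG17} is complete for the polynomial
versions of all the classes above, and the linear iteration bound holds for them
as well. (For piecewise functions over the rationals we assume rational
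polyhedral pieces.) By~\cite{ZZG26}, the existence problem for each class, with
unrestricted degree and length, is coNP-complete. For affine covers we lower the
depth bound to $2^k-1$, and show that exponential depth can be necessary. In
particular, the preservation of depth that~\cite{BG17} obtains for
lexicographic-linear functions cannot extend to covers. Our function $D$ comes
from Ramsey's theorem and is very large; we do not claim that it is near optimal.

Section~\ref{sec:prelim} fixes definitions and tools. Section~\ref{sec:linear}
treats affine covers, and Section~\ref{sec:poly} proves the main theorem.
Section~\ref{sec:conseq} derives the consequences for complexity and iteration
bounds. Section~\ref{sec:depth} gives lower bounds on the depth,
Section~\ref{sec:limits} discusses integer loops and quotients, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

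\subsection{Single-Path Linear-Constraint Loops}

An SLC loop in $n\ge1$ variables is given by finitely many non-strict linear
inequalities with rational coefficients in $x,x'\in\reals^n$. We identify the
loop with the polyhedron $\Q\subseteq\reals^{2n}$ of real solutions $(x,x')$. A
\emph{real} loop has all points of $\Q$ as transitions. A \emph{rational} or
\emph{integer} loop has only the rational or integer points. The rational points
are dense in $\Q$.

Following~\cite{BDG19}, we also describe a transition by its source $x$ and its
\emph{displacement} $y=x'-x$. We write
\[
\R=\{(x,y)\mid (x,x+y)\in\Q\}=\{(x,y)\mid Ax+A'y\ge c\},\qquad
\C=\{(x,y)\mid Ax+A'y\ge 0\}.
\]
Then $\R+\C\subseteq\R$, and $\C$ is the recession cone of $\R$ when
$\R\neq\emptyset$.

\subsection{Ranking Functions and Covers}

For a function $f$ on states and a transition $(x,x')$, let
$\Delta f=f(x)-f(x')$. A tuple $\tuple{f_1,\dots,f_d}$ is a \emph{lexicographic
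ranking function} if every transition has an index $i$ with
\begin{equation}
\label{eq:lex}
f_i(x)\ge0,\qquad \Delta f_i\ge1,\qquad \Delta f_j\ge0\quad\text{for all }j<i .
\end{equation}
It is \emph{lexicographic-linear} if the $f_i$ are affine, and
\emph{lexicographic-polynomial} if they are polynomials. A \mlrf is a
lexicographic-linear ranking function for which $i$ can be chosen so that, in
addition, $\Delta f_j\ge1$ and $f_j(x)\le0$ for all $j<i$. A tuple of affine
functions is a \emph{nested ranking function} if every transition satisfies
\begin{equation}
\label{eq:nested}
f_d(x)\ge0,\qquad \Delta f_i\ge 1-f_{i-1}(x)\quad(1\le i\le d),
\qquad\text{where } f_0=0 .
\end{equation}
A nested ranking function is a \mlrf: take the least $i$ with $f_i(x)\ge0$.
Conversely, an SLC loop with a \mlrf of depth $d$ has a nested ranking function
of depth at most $d$~\cite[Sect.~3]{BG17}.

\begin{definition}
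A polynomial $p$ with real coefficients \emph{ranks} a transition $(x,x')$ if
$p(x)\ge0$ and $p(x')<p(x)$. A finite set of polynomials \emph{covers} $\Q$, or
$\R$, if every real transition is ranked by one of its members.
\end{definition}

A cover puts no condition on the members that do not rank the transition at hand.

\subsection{Polyhedra and Chains}

The next definition applies to any polyhedron
$\R=\{(x,y)\mid Ax+A'y\ge c\}$, also with real coefficients.

\begin{definition}
A \emph{$d$-chain} of $\R$, for $d\ge0$, is a sequence
$y_0,\dots,y_{d+1}\in\reals^n$ such that $(y_0,y_1)\in\R$ and
$(y_i,y_{i+1})\in\C$ for $1\le i\le d$. We let $\depth(\R)$ be the least $d$ for
which $\R$ has no $d$-chain, and $\infty$ if there is no such $d$.
\end{definition}

Thus $\depth(\R)=0$ exactly when $\R$ is empty, and truncating a chain gives a
chain. The following characterization is from~\cite[Sect.~5]{BDG19}. We include
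its short proof.

\begin{lemma}
\label{lem:chain}
For $d\ge1$, an SLC loop has a nested ranking function of depth $d$ if and only
if $\R$ has no $d$-chain. The function can be taken with rational coefficients.
\end{lemma}

\begin{proof}
If there is no $d$-chain, Farkas' lemma~\cite{Schrijver86} gives rational row
vectors $\lambda_0,\dots,\lambda_d\ge0$ with
\[
\lambda_0A=0,\qquad \lambda_{i-1}A'+\lambda_iA=0\ \ (1\le i\le d),\qquad
\lambda_dA'=0,\qquad \lambda_0c=1 .
\]
Put $f_i(x)=\lambda_i(Ax-c)+1$ for $1\le i\le d$. On $\R$ we have
$\Delta f_i=\lambda_{i-1}A'y\ge-\lambda_{i-1}(Ax-c)$. The right-hand side is $1$
for $i=1$, and $1-f_{i-1}(x)$ for $i>1$. Also $f_d(x)\ge1-\lambda_dA'y=1$. So
\eqref{eq:nested} holds.

Conversely, assume \eqref{eq:nested}, let $g_i$ be the linear part of $f_i$, and
suppose that $y_0,\dots,y_{d+1}$ is a chain. On $\R$ we have $g_1(y)\le-1$. On the
recession cone $\C$ we have $g_i(y)\le g_{i-1}(x)$ and $g_d(x)\ge0$. Hence
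$0\le g_d(y_d)\le\dots\le g_1(y_1)\le-1$, which is absurd.
\end{proof}

So for a non-empty loop, $\depth(\R)$ is the least depth of a \mlrf. We will also
use Farkas' lemma in the following form.
\begin{itemize}
\item[(F)] If the affine functions $\varphi_1,\dots,\varphi_s$ are never all
$\le0$ at a point of a non-empty polyhedron, then some combination
$\sum_i\alpha_i\varphi_i$ with all $\alpha_i\ge0$ is positive on the whole
polyhedron.
\end{itemize}

\subsection{Tools from Combinatorial Geometry}

We use Carath\'eodory's theorem for cones, Helly's theorem (see~\cite{Mat02}),
and the following two results.

\begin{theorem}[Ramsey~\cite{Ramsey30}]
For all $m,s,q\ge1$ there is $N$ such that, however the $m$-element subsets of
$\{1,\dots,N\}$ are colored with $q$ colors, some $s$-element set has all its
$m$-element subsets of one color.
\end{theorem}

\begin{theorem}[Alon and Kleitman~\cite{AK92}]
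\label{thm:AK}
For all $N\ge n+1$ there is a number $\kappa(N,n)$ with the following property.
Let $\mathcal F$ be a family, possibly infinite, of non-empty compact convex sets
in $\reals^n$, such that among any $N$ members some $n+1$ have a common point.
Then some set of at most $\kappa(N,n)$ points meets every member of $\mathcal F$.
\end{theorem}

We take $\kappa(N,n)\ge N$, so that families with fewer than $N$ members need no
separate treatment.

\section{Covers by Linear Functions}
\label{sec:linear}

In this section we bound the depth of a loop that is covered by affine functions.
The tool is a lemma that splits the loop according to the two ways in which a
function can fail to rank a transition. It generalizes the lifting lemmas
of~\cite[Sects.~3 and~4]{BG17}, which correspond to one of the two parts being
empty.

\begin{lemma}
\label{lem:split}
Let $f$ be an affine function with linear part $g$, and let
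\[
\R^-=\R\cap\{(x,y)\mid f(x)\le-1\},\qquad \R^+=\R\cap\{(x,y)\mid g(y)\ge0\}.
\]
Then $\depth(\R)\le\depth(\R^-)+\depth(\R^+)+1$.
\end{lemma}

\begin{proof}
Let $d_1=\depth(\R^-)$ and $d_2=\depth(\R^+)$ be finite, and let $d=d_1+d_2+1$.
Suppose that $y_0,\dots,y_{d+1}$ is a $d$-chain of $\R$.

The $d_1$-chains $z$ of $\R$ form a non-empty polyhedron. None of them satisfies
both $f(z_0)+1\le0$ and $g(z_i)\le0$ for all $1\le i\le d_1$, since it would be a
chain of $\R^-$. Likewise, no $d_2$-chain of $\R$ has $g(z_j)\ge0$ for all
$1\le j\le d_2+1$. By (F) there are non-negative numbers
$\alpha_0,\dots,\alpha_{d_1}$ and $\beta_1,\dots,\beta_{d_2+1}$ such that
\begin{align}
\alpha_0(f(z_0)+1)+\textstyle\sum_{i\ge1}\alpha_ig(z_i)&>0
&&\text{on all $d_1$-chains of $\R$,}\label{eq:alpha}\\
\textstyle\sum_{j\ge1}\beta_jg(z_j)&<0
&&\text{on all $d_2$-chains of $\R$.}\label{eq:beta}
\end{align}
Put $a_0=f(y_0)+1$, and $a_i=g(y_i)$ for $i\ge1$. If $1\le t\le d-e$ and
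$\tau\ge0$, then $(y_i+\tau y_{i+t})_{0\le i\le e+1}$ is an $e$-chain of $\R$.
Substitute these chains, for $e=d_1$ and $e=d_2$, in \eqref{eq:alpha} and
\eqref{eq:beta}, and consider $\tau=0$ and $\tau\to\infty$. This gives
\begin{equation}
\label{eq:shift}
\sum_i\alpha_ia_{i+t}\ge0\quad(0\le t\le d_2+1),\qquad
\sum_j\beta_ja_{j+t}\le0\quad(0\le t\le d_1+1),
\end{equation}
and both inequalities are strict for $t=0$.

Let $r$ be the least index with $\alpha_r>0$ or $\beta_r>0$, and consider
\[
S=\sum_{i\ge r}\sum_{j\ge r}\alpha_i\beta_j\,a_{i+j-r},
\]
where coefficients outside their ranges are zero. Summing over $i$ first and
using \eqref{eq:shift} with $t=j-r$, we get $S\ge0$, strictly if $\beta_r>0$.
Summing over $j$ first and using $t=i-r$, we get $S\le0$, strictly if
$\alpha_r>0$. This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:affine}
If a polyhedron $\R$ is covered by $k$ affine functions, then
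$\depth(\R)\le2^k-1$.
\end{theorem}

\begin{proof}
We use induction on $k$. For $k=0$ the polyhedron is empty. For $k>0$, apply
Lemma~\ref{lem:split} to a member $f$ of the cover. It ranks no point of $\R^-$ or
of $\R^+$, so each of these is covered by the other $k-1$ members. Hence
$\depth(\R)\le2(2^{k-1}-1)+1$.
\end{proof}

\section{Multiphase vs Polynomial Ranking Functions}
\label{sec:poly}

Lemma~\ref{lem:split} has no direct analogue for a polynomial, because the
transitions that it fails to rank do not split into polyhedra. Instead, we start
from a long chain and construct one transition that none of the given polynomials
ranks. There are three steps.

First, Theorems~\ref{thm:affine} and~\ref{thm:AK} produce many recession
directions of which no linear form ranks more than a few. Second, Ramsey's
theorem combines these into a direction along which given homogeneous polynomials
grow in absolute value. Third, we factor out the subspace involved and repeat,
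until the chain gives a polynomial run in the quotient. Quotients by expanding
directions appear in~\cite{Genaim26,KOW26}, where they are obtained from
eigenvectors, and polynomial runs are built from chains in~\cite[Sect.~4]{KOW26}.
Here the chain is finite and the loop need not have an eigenvector; the first two
steps provide a substitute.

Fix $n,k,m\ge1$ and define the following constants.
\begin{itemize}
\item $L=2mn^2+n+1$.
\item $N_1$ is given by Ramsey's theorem for $m$-element subsets, $3^k$ colors,
and monochromatic sets of size $nL+m$.
\item $N_2=N_1+2n$ and $N=2^{nN_2}$.
\item $\kappa=\kappa(N,n)$ and $D=D(n,k,m)=2^{\kappa}$.
\end{itemize}

\subsection{Scattered Families}

A linear form $f$ \emph{separates} a pair $(v,w)\in\reals^n\times\reals^n$ if
$f(v)>0>f(w)$. Families of pairs are indexed, may contain repetitions, and are
always counted by index. A family is \emph{scattered} if no linear form separates
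more than $n$ of its members. A subfamily of a scattered family is scattered.

\begin{lemma}
\label{lem:scattered}
Let $z_1,\dots,z_{D+1}\in\reals^n$ and
$\Pol=\conv\{(z_j,z_{j+1})\mid1\le j\le D\}$. Then $\Pol$ contains a scattered
family of $N$ pairs.
\end{lemma}

\begin{proof}
Suppose not. For $\delta>0$, let $U_\delta$ be the set of tuples in $\Pol^N$ for
which some form $f$ with $\|f\|\le1$ satisfies $f(v)>\delta$ and $f(w)<-\delta$
on at least $n+1$ entries $(v,w)$. These sets are open in $\Pol^N$, they grow as
$\delta$ decreases, and their union is the compact set $\Pol^N$. So
$U_\delta=\Pol^N$ for some $\delta$. For $(v,w)\in\Pol$ put
\[
F_{v,w}=\{f\mid \|f\|\le1,\ f(v)\ge\delta,\ f(w)\le-\delta\}.
\]
These are compact convex sets in the $n$-dimensional space of forms. They are
non-empty, as a constant tuple shows, and among any $N$ of them some $n+1$
intersect. By Theorem~\ref{thm:AK} there are at most $\kappa$ forms such that each
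pair in $\Pol$ is separated by one of them.

These forms cover the polyhedron
$\R'=\Pol+\cone(\Pol)=\{\tau u\mid \tau\ge1,\ u\in\Pol\}$, viewed as a set of
pairs of a source and a displacement. Theorem~\ref{thm:affine} gives
$\depth(\R')\le2^\kappa-1=D-1$. But $z_1,\dots,z_{D+1}$ is a $(D-1)$-chain of
$\R'$, a contradiction.
\end{proof}

\begin{definition}
Let $W\ne\{0\}$ be a subspace of $\reals^n$. A \emph{regular family} in $W$ is a
scattered family $(v_a,w_a)_{1\le a\le N_1}$ of pairs in $W\times W$ such that
\begin{enumerate}
\item[(i)] any $\dim W$ of the vectors $v_a$ form a basis of $W$; and
\item[(ii)] some linear form $h$ is positive on all the $v_a$ and $w_a$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:regular}
In Lemma~\ref{lem:scattered}, assume that $0\notin\conv\{z_1,\dots,z_{D+1}\}$.
Then $\Pol$ contains a regular family in some non-zero subspace $W$ of the span of
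the $z_j$.
\end{lemma}

\begin{proof}
Take a form $h$ that is positive on all $z_j$, and a scattered family of $N$ pairs
$(v_a,w_a)$ in $\Pol$. Then (ii) holds. Put $\theta_s=2^{sN_2}$. Among the
subspaces $W$ that contain at least $\theta_{\dim W}$ of the $v_a$, choose one of
least dimension $s$. The space $\reals^n$ qualifies and $\{0\}$ does not, so $W$
exists and $s\ge1$.

We select $N_2$ indices $a$ with $v_a\in W$, one at a time, so that any $s$ or
fewer selected vectors are linearly independent. A new vector has to avoid the
spans of all sets of at most $s-1$ earlier ones. There are at most $2^{N_2-1}$
such spans. By the minimality of $s$, each contains fewer than $\theta_{s-1}$ of
the $v_a$. Counting also the indices already selected, fewer than
$2^{N_2-1}\theta_{s-1}+N_2\le\theta_s$ indices are excluded, so the selection
succeeds. This gives (i), and shows that $W$ lies in the span of the $z_j$.

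Suppose that $w_a\notin W$ for more than $2n$ selected indices. Choose a form $f$
that vanishes on $W$ and on none of these $w_a$. After changing the sign of $f$ if
necessary, $f(w_a)<0$ for at least $n+1$ of them. For small $\eps>0$ the form
$f+\eps h$ separates these $n+1$ pairs, which is impossible. So at least
$N_2-2n=N_1$ selected pairs lie in $W\times W$.
\end{proof}

\subsection{Directions of Growth}

The next lemma says that a convex combination of a scattered family has both of
its components deep inside the cone of the $v_a$. The depth argument is the one
used for the centerpoint theorem~\cite[Sect.~1.4]{Mat02}.

\begin{lemma}
\label{lem:core}
Let $I$ be a set of $L$ indices of a regular family, and let
\[
\Gamma=\bigcap_{J\subseteq I,\ |J|\le mn}\cone\{v_a\mid a\in I\setminus J\}.
\]
Then $\conv\{(v_a,w_a)\mid a\in I\}$ contains a pair $(v,w)$ with
$v,w\in\Gamma\setminus\{0\}$.
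\end{lemma}

\begin{proof}
We first show that a form $f$ which is non-negative on $\Gamma$ is negative on at
most $mn^2$ of the vectors $v_a$, $a\in I$. Let $I'=\{a\in I\mid f(v_a)<0\}$ and
suppose that $|I'|>mn^2$. The convex sets
\[
\conv\{v_a/h(v_a)\mid a\in I'\setminus J\}\qquad(J\subseteq I,\ |J|\le mn)
\]
lie in the hyperplane $h=1$, of dimension $n-1$. Any $n$ of them have a common
point, since together they omit at most $mn^2$ indices. By Helly's theorem they
all have a common point. This point belongs to $\Gamma$, and $f$ is negative on
it, a contradiction.

Now suppose that the polytope $\conv\{(v_a,w_a)\mid a\in I\}$ is disjoint from the
closed convex cone $\Gamma\times\Gamma$. Strict separation gives forms $f,g$, both
non-negative on $\Gamma$, with $f(v_a)+g(w_a)<0$ for all $a\in I$. By the first
paragraph, at least $L-2mn^2=n+1$ indices satisfy $f(v_a)\ge0$ and $g(v_a)\ge0$.
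For these indices $g(w_a)<0$. So for small $\eps>0$ the form $g+\eps h$ separates
$n+1$ pairs, again a contradiction.

Thus the polytope meets $\Gamma\times\Gamma$. Both components of any of its points
are non-zero, because $h$ is positive on them.
\end{proof}

\begin{lemma}
\label{lem:growth}
Let a regular family be given in each of the subspaces $W_1,\dots,W_r$, where
$r\le n$. Let $\mathcal H$ be a set of at most $k$ non-zero polynomials
$H(u_1,\dots,u_r)$ on $W_1\times\dots\times W_r$, each homogeneous in every $u_i$
and of total degree between $1$ and $m$. Then there are pairs $(v^i,w^i)$ in the
convex hull of the $i$-th family such that, for every $H\in\mathcal H$,
\[
H(v^1,\dots,v^r)\ne0\qquad\text{and}\qquad
\frac{H(v^1+w^1,\dots,v^r+w^r)}{H(v^1,\dots,v^r)}>1 .
\]
\end{lemma}

\begin{proof}
Write the $i$-th family as $(v^i_a,w^i_a)_a$. Suppose that $H$ has degree $e_i$ in
$u_i$, and put $e=\sum_ie_i$. Let $\widehat H$ be the polarization of $H$. It is
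the multilinear form with $e_1$ arguments from $W_1$, then $e_2$ arguments from
$W_2$, and so on, that is symmetric within each group and equals
$H(u_1,\dots,u_r)$ when all arguments of the $i$-th group are $u_i$.

Color each set $\{a_1<\dots<a_m\}\subseteq\{1,\dots,N_1\}$ as follows. For each
$H$, evaluate $\widehat H$ with $l$-th argument $v^i_{a_l}$, where $i$ is the group
of that argument, and record the sign in $\{-,0,+\}$. This uses at most $3^k$
colors, so there is a monochromatic set of size $nL+m$. Divide its $rL$ smallest
elements into consecutive blocks $I_1,\dots,I_r$ of size $L$. At least $m$ larger
elements remain. By sorting the arguments within each group, and padding the index
set with these larger elements, we obtain a sign $\sigma_H$ such that
\begin{itemize}
\item[$(*)$] $\widehat H$ has sign $\sigma_H$ whenever, for each $i$, the arguments
of the $i$-th group are vectors $v^i_a$ with distinct indices $a\in I_i$.
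\end{itemize}
This sign is not zero. Indeed, since $L\ge mn$, we can assign to the arguments of
the $i$-th group pairwise disjoint subsets of $I_i$ of size $\dim W_i$. Each subset
indexes a basis of $W_i$, and the non-zero multilinear form $\widehat H$ cannot
vanish on all choices from these bases.

Let $\Gamma_i$ and $(v^i,w^i)$ be given by Lemma~\ref{lem:core} for $I_i$. Any list
of at most $m$ non-zero vectors of $\Gamma_i$ can be written as positive
combinations of the $v^i_a$, $a\in I_i$, with pairwise disjoint index sets. To see
this, treat the vectors in turn. Fewer than $mn$ indices have been used before, so
by the definition of $\Gamma_i$ the next vector lies in the cone of the unused
ones. By Carath\'eodory's theorem it needs at most $n$ of them.

Multilinearity and $(*)$ now show that $\widehat H$ has sign $\sigma_H$ whenever
the arguments of each group $i$ are non-zero vectors of $\Gamma_i$. Expanding
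$H(v^1+w^1,\dots,v^r+w^r)$ therefore gives $2^e\ge2$ terms, all of sign $\sigma_H$.
One of them is $H(v^1,\dots,v^r)$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}
\label{thm:main}
If an SLC loop in $n$ variables is covered by $k$ polynomials of degree at most
$m$, then it has a nested linear ranking function, and hence a \mlrf, of depth at
most $D(n,k,m)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chain} it suffices to show that $\R$ has no $D$-chain. Suppose
that $y_0,\dots,y_{D+1}$ is one. We construct a transition that is ranked by none
of the $k$ polynomials.

\medskip\noindent\emph{Step 1: a sequence of subspaces.}
Let $V_0=\{0\}$. Given $V_i$, let $\pi_i$ be the orthogonal projection onto
$V_i^\perp$. If $0\in\conv\{\pi_iy_1,\dots,\pi_iy_{D+1}\}$, stop and put $r=i$.
Otherwise apply Lemma~\ref{lem:regular} to $z_j=\pi_iy_j$. It gives a regular family
in a non-zero subspace $W_{i+1}\subseteq V_i^\perp$, and we put
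$V_{i+1}=V_i\oplus W_{i+1}$. The dimension grows at each step, so $r\le n$, and
\begin{equation}
\label{eq:decomp}
\reals^n=W_1\oplus\dots\oplus W_r\oplus V_r^\perp .
\end{equation}
Every pair $(v,w)$ in the convex hull of the family in $W_i$ is the image under
$\pi_{i-1}$ of a convex combination of the pairs $(y_j,y_{j+1})$, $1\le j\le D$. So it
has a \emph{lift}
\begin{equation}
\label{eq:lift}
(\tilde v,\tilde w)\in\C\qquad\text{with}\qquad
\tilde v-v\in V_{i-1},\quad \tilde w-w\in V_{i-1}.
\end{equation}

\medskip\noindent\emph{Step 2: a polynomial run modulo $V_r$.}
By the stopping condition, $\sum_{j=1}^{D+1}s_jy_j\in V_r$ for some $s_j\ge0$, not all
zero. Let $b\ge1$ be the least index with $s_b>0$, and rescale so that $s_b=1$. Define
\[
q_l=\sum_{j=b}^{D+1}s_j\,y_{j-b+l}\qquad(0\le l\le b).
\]
Then $(q_0,q_1)\in\R$, $(q_l,q_{l+1})\in\C$ for $1\le l<b$, and $q_b\in V_r$. Consider
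the vector polynomials
\[
X(t)=\sum_{l=0}^{b-1}\binom tl q_l,\qquad Y(t)=\sum_{l=0}^{b-1}\binom tl q_{l+1}.
\]
For real $t\ge b$ the binomial coefficients are non-negative, so $(X(t),Y(t))\in\R$.
Pascal's identity gives $X(t)+Y(t)=X(t+1)+\binom t{b-1}q_b$. Thus, with
$\gamma(t)=\pi_rX(t)$, we have $\pi_r(X(t)+Y(t))=\gamma(t+1)$.

\medskip\noindent\emph{Step 3: leading parts.}
For each polynomial $p$ of the cover define
\[
\tilde p(u_1,\dots,u_r,t)=p(u_1+\dots+u_r+\gamma(t))\qquad(u_i\in W_i).
\]
Call $p$ \emph{passive} if $\tilde p$ depends on $t$ only, and \emph{active}
otherwise. For active $p$, split $\tilde p$ into parts that are homogeneous in each of
$u_1,\dots,u_r,t$. Take the non-zero part whose degree vector $(e_1,\dots,e_r,e_0)$ is
lexicographically largest, and write it as $H_p(u_1,\dots,u_r)\,t^{e_0}$. Since $p$ is
active and has degree at most $m$, we have $1\le e_1+\dots+e_r\le m$.

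Apply Lemma~\ref{lem:growth} to the polynomials $H_p$. Let $(v^i,w^i)$ be the resulting
pairs, and $(\tilde v^i,\tilde w^i)$ their lifts. For $t\ge b$ and
$\tau_1,\dots,\tau_r\ge0$, the states
\[
x=X(t)+\sum_{i=1}^r\tau_i\tilde v^i,\qquad
x'=X(t)+Y(t)+\sum_{i=1}^r\tau_i(\tilde v^i+\tilde w^i)
\]
form a transition, because $\R+\C\subseteq\R$.

\medskip\noindent\emph{Step 4: an unranked transition.}
By \eqref{eq:lift}, the components of $x$ and $x'$ in \eqref{eq:decomp} are as follows.
In $V_r^\perp$ they are $\gamma(t)$ and $\gamma(t+1)$. In $W_i$ they are $\tau_iv^i$ and
$\tau_i(v^i+w^i)$, each plus a vector polynomial in $\tau_{i+1},\dots,\tau_r,t$ only.

Order monomials lexicographically, with $\tau_1>\dots>\tau_r>t$. Let
$G(u_1,\dots,u_r)\,t^{e'_0}$ be a part of $\tilde p$ with degree vector
$(e'_1,\dots,e'_r,e'_0)$. Its contribution to $p(x)$ is
$G(v^1,\dots,v^r)\,\tau_1^{e'_1}\cdots\tau_r^{e'_r}t^{e'_0}$ plus smaller monomials. The
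same holds for $p(x')$, with $v^i+w^i$ in place of $v^i$. Consequently, for active $p$,
the polynomials $p(x)$ and $p(x')-p(x)$ in $\tau_1,\dots,\tau_r,t$ have the leading
coefficients
\[
H_p(v^1,\dots,v^r)\qquad\text{and}\qquad
H_p(v^1+w^1,\dots,v^r+w^r)-H_p(v^1,\dots,v^r).
\]
By Lemma~\ref{lem:growth} these are non-zero and have the same sign.

Choose an integer $M\ge2$ larger than every exponent in these finitely many polynomials,
and set $\tau_i=t^{M^{r+1-i}}$. For all large $t$, each of them has the sign of its
leading coefficient. So every active $p$ satisfies $p(x)<0$ or $p(x')>p(x)$.

For passive $p$ we have $p(x)=\phi(t)$ and $p(x')=\phi(t+1)$, with $\phi$ a univariate
polynomial. It is constant, or eventually negative, or eventually increasing. Hence for
large $t$ no member of the cover ranks $(x,x')$, a contradiction.
\end{proof}

\section{Complexity and Iteration Bounds}
\label{sec:conseq}

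We now apply the theorem to the classes of Section~\ref{sec:intro}. A \emph{polynomial
disjunctive transition invariant} is a finite set of polynomials such that, whenever $x'$
is reachable from $x$ in one or more steps, some member $p$ satisfies $p(x)\ge0$ and
$p(x)-p(x')\ge1$.

Given polynomials $g_1,\dots,g_s$, a \emph{cell} is the set of states on which they have a
prescribed vector of signs. A function is \emph{piecewise polynomial} if, for some such
list, it agrees with a polynomial on every cell. For real loops the $g_i$ are arbitrary.
For rational loops we require them to be affine with rational coefficients.

\begin{corol}
\label{cor:equiv}
For a rational or real SLC loop, the following are equivalent.
\begin{enumerate}
\item[(a)] It has a nested linear ranking function.
\item[(b)] It has a lexicographic-polynomial ranking function.
\item[(c)] It has a lexicographic ranking function with piecewise polynomial components.
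\item[(d)] It has a polynomial disjunctive transition invariant.
\item[(e)] Its real transitions are covered by finitely many polynomials.
\end{enumerate}
If (b) or (d) holds with $k$ polynomials of degree at most $m$, then (a) holds with depth
at most $D(n,k,m)$.
\end{corol}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate, and
(e)$\Rightarrow$(a) is Theorem~\ref{thm:main}.

For (a)$\Rightarrow$(d), let a run start at $x$, and take the least $i$ with $f_i(x)\ge0$.
By \eqref{eq:nested} and induction on $j$, each $f_j$ with $j<i$ stays negative along the
run. So $f_i$ drops by at least $1$ in every step.

Under (b) or (d), every transition of the loop lies in the closed set
\[
\bigcup_p\,\{(x,x')\mid p(x)\ge0,\ \Delta p\ge1\},
\]
where $p$ ranges over the given polynomials. For a rational loop, density shows that this
set contains all real transitions too. So the same polynomials form a cover. This gives
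(e) and the last assertion.

For (c)$\Rightarrow$(e), use one list $g_1,\dots,g_s$ for all components. Take the
polynomials $\pm g_i$, together with all polynomials that describe the components on the
cells. If the two ends of a real transition lie in different cells, then some $g=\pm g_i$
has $\operatorname{sign}g(x)>\operatorname{sign}g(x')$, and $g$ ranks the transition. If
they lie in the same cell and the loop is real, then by \eqref{eq:lex} a polynomial of that
cell ranks it. If the loop is rational, the real transitions with both ends in the cell are
the solutions of a rational system of strict and non-strict linear inequalities. The
rational solutions are dense among them, and the closure argument above applies to the
polynomials of the cell.
\end{proof}

Three published results on \mlrfs now carry over to all these classes.

\begin{corol}
\label{cor:conseq}
For rational or real SLC loops the following hold.
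\begin{enumerate}
\item[(1)] Deciding any of the properties in Corollary~\ref{cor:equiv}, with no bound on
the degrees or on the number of polynomials, is coNP-complete.
\item[(2)] If a loop is covered by $k$ polynomials of degree at most $m$, then a nested
ranking function can be computed from the loop alone, in time polynomial in $D(n,k,m)$ and
the bit-size of the loop. For $m=1$ the time is $2^{O(k)}$ times a polynomial in the
bit-size.
\item[(3)] If a loop has any of the properties in Corollary~\ref{cor:equiv}, then every run
from $x_0$ has length $O(1+\|x_0\|_\infty)$, with a constant that depends on the loop.
\end{enumerate}
\end{corol}

\begin{proof}
The existence of a \mlrf of finite depth is coNP-complete over $\rats$ and over
$\reals$~\cite[Sect.~5]{ZZG26}, which gives (1). A nested ranking function of depth $d$ can
be found, or excluded, in time polynomial in $d$ and the bit-size~\cite[Sect.~3]{BG17}.
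Trying $d=1,2,\dots$ gives (2), by Theorems~\ref{thm:main} and~\ref{thm:affine}. A loop with
a \mlrf has a linear iteration bound~\cite[Sect.~7]{BG17}, which gives (3).
\end{proof}

Read directly, a ranking function of degree $m$ bounds the number of iterations by a
polynomial of degree $m$. Part (3) shows that for SLC loops the true bound is always linear.

\section{The Depth of the Resulting \mlrf}
\label{sec:depth}

We first show that the exponential growth in Theorem~\ref{thm:affine} is necessary. The
construction imitates a binary counter.

\begin{theorem}
\label{thm:lower}
For every $k\ge1$ there is an SLC loop that is covered by at most $k$ linear functions and
has no \mlrf of depth less than $2^{\lceil k/2\rceil}-1$.
\end{theorem}

\begin{proof}
Let $b=\lceil k/2\rceil$, $\ell=2^b$, $\eps=2^{-b-1}$ and $\eta_l=2^l\eps$. Note that
$\eta_b=\frac12$. The loop has one variable for each pair $(l,\theta)$ with $1\le l\le b$ and
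$\theta\in\{\eta_l,1-\eta_l\}$, so it has $2b-1\le k$ variables. For $0\le i<\ell$, let
$\bit_l(i)$ be the $l$-th most significant of the $b$ binary digits of $i$. Let $a_i$ be the
vector whose $(l,\theta)$-coordinate is $\theta-\bit_l(i)$. With $M=\ell/\eps^2$, put
\[
y_i=M^{i(i-1)/2}a_i,\qquad \Pol=\conv\{(y_i,y_{i+1})\mid0\le i\le\ell-2\},\qquad
\R=\Pol+\cone(\Pol).
\]
This is a rational polyhedron with the $(\ell-2)$-chain $y_0,\dots,y_{\ell-1}$, so its depth
is at least $\ell-1$. To prove that the coordinate functions cover $\R$, it suffices to show
that every $(x,y)\in\Pol$ is separated by one of them.

The vectors $x$ and $y$ are positive multiples of $\sum_i\mu_ia_i$ and $\sum_i\nu_ia_i$. Here
$\mu$ and $\nu$ are probability distributions on $\{0,\dots,\ell-1\}$ with
$\mu_{\ell-1}=\nu_0=0$, and $\nu_{i+1}$ is proportional to $\mu_iM^i$. Let $P_l$ and $Q_l$ be
the probabilities of $\bit_l=1$ under $\mu$ and $\nu$. The coordinate $(l,\theta)$ separates
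$(x,y)$ exactly when $P_l<\theta<Q_l$. Suppose that this never happens.

Let $j\le\ell-2$ be the largest index with $\mu_j\ge\eps/\ell$. Then
\begin{equation}
\label{eq:cut}
\mu\{i>j\}\le\eps,\qquad \nu\{i\le j\}\le\frac{M^{j-1}}{\mu_jM^j}\le\eps .
\end{equation}
Let $l^*$ be the first position where the digits of $j$ and $j+1$ differ. For $0\le l<l^*$,
consider the indices that share their first $l$ digits with $j$. Let $S_l$ consist of those
that are at most $j$, and $T_l$ of the others. We claim that
\begin{equation}
\label{eq:mass}
\mu(S_l)\ge1-\eta_{l+1}+\eps,\qquad \nu(T_l)\ge1-\eta_{l+1}+\eps .
\end{equation}
For $l=0$ this is \eqref{eq:cut}. Let $1\le l<l^*$, and assume the claim for $l-1$.

If $\bit_l(j)=0$, then $S_l=S_{l-1}$ and $P_l\le\eta_l-\eps<\eta_l$. By our supposition
$Q_l\le\eta_l$. Hence $\nu(T_l)\ge\nu(T_{l-1})-\eta_l\ge1-\eta_{l+1}+\eps$.

If $\bit_l(j)=1$, then $T_l=T_{l-1}$ and $Q_l>1-\eta_l$. By our supposition $P_l\ge1-\eta_l$.
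Hence $\mu(S_l)\ge\mu(S_{l-1})-\eta_l\ge1-\eta_{l+1}+\eps$. This proves \eqref{eq:mass}.

Finally, digit $l^*$ is $0$ throughout $S_{l^*-1}$ and $1$ throughout $T_{l^*-1}$. So
\eqref{eq:mass} gives $P_{l^*}<\eta_{l^*}\le1-\eta_{l^*}<Q_{l^*}$, a contradiction.
\end{proof}

Since $\Pol$ is compact, these functions can be scaled so that on each transition one of them
is non-negative and drops by at least $1$. The lower bound therefore also holds for covers in
this stricter sense.

Next we show that $D$ must depend on each of its arguments. For $k$ this follows
from~\cite[Sect.~6]{BG17}, which gives two-variable loops whose optimal depth is finite but
arbitrarily large; the components of a \mlrf form an affine cover. The next two examples deal
with $n$ and $m$.

\begin{example}
The loop
\[
\while~(x_1+\dots+x_n\ge1)~\wdo~x_i'=2^{-i}x_i\quad(1\le i\le n)
\]
has the single quadratic ranking function $p=2n\sum_ix_i^2$, since
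$\Delta p\ge n\sum_ix_i^2\ge(\sum_ix_i)^2\ge1$. The displacement is $\Lambda x$, where $\Lambda$
is diagonal with the distinct entries $2^{-i}-1$. Solving a Vandermonde system, we find $y_0$
such that the coordinates of $\Lambda^jy_0$ sum to $1$ for $j=0$ and to $0$ for $1\le j<n$. The
vectors $\Lambda^jy_0$, $0\le j\le n$, form an $(n-1)$-chain. So the depth is at least $n$, with
$k=1$ and $m=2$.
\end{example}

\begin{example}
Write a state $(x_1,x_2)$ as the complex number $w=x_1+\mathrm ix_2$. For an integer $B\ge1$,
consider
\[
\while~(x_1\ge1)~\wdo~w'=(2+\mathrm i/B)\,w .
\]
The numbers $y_j=(1+\mathrm i/B)^j$ have positive real part for $j\le B$, so $y_0,\dots,y_{B+1}$
is a $B$-chain. Let $m=4B$. The argument of $(2+\mathrm i/B)^m$ is $4B\arctan\frac1{2B}$, which
lies strictly between $\pi/2$ and $2$. Hence on every transition $w^m$ and $(w')^m$ have a negative
inner product, so the real part or the imaginary part changes sign strictly. The polynomials
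$\pm\operatorname{Re}w^m$ and $\pm\operatorname{Im}w^m$ therefore cover the loop. So the depth is
unbounded with $n=2$ and $k=4$.
\end{example}

\section{Integer Loops and Quotients of Polynomials}
\label{sec:limits}

The equivalence of lexicographic-linear ranking functions and \mlrfs also holds over the
integers~\cite[Sect.~5]{BG17}. Its extension to polynomials does not.

\begin{example}
The integer loop $\while~(0\le x\le1)~\wdo~x'=2-3x$ has just the transitions $0\to2$ and
$1\to-1$. The polynomial $x(1-x)$ drops from $0$ to $-2$ on both, so it is a ranking function. The
first component of a \mlrf would also have to decrease on both, and no affine function does.
\end{example}

Over the rationals and the reals, polynomials cannot be replaced by their quotients.

\begin{example}
The loop $\while~(x_1\ge x_2\ge1)~\wdo~x_1'=2x_1,\ x_2'=3x_2$ from~\cite{LH15} has the ranking
function $3x_1/x_2$. For every $d$, the vectors $y_j=(2^d,2^j)$, $0\le j\le d+1$, form a
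$d$-chain, so it has no \mlrf. By Corollary~\ref{cor:equiv}, it has no lexicographic-polynomial
ranking function and no polynomial disjunctive transition invariant, of any degree or size.
\end{example}

\section{Conclusion}
\label{sec:conc}

For rational and real SLC loops, the nested linear ranking functions of~\cite{LH15,BG17} prove
termination whenever finitely many polynomials do, whether these are arranged lexicographically or
in a disjunctive transition invariant. When linear programming fails at some depth, a prover
therefore loses no power by increasing the depth rather than the degree. Some other device, such as
the quotients of~\cite{KOW26}, is needed for the remaining terminating loops. A polynomial argument
can still be much shorter than a nested one, as Section~\ref{sec:depth} shows.

Several quantitative questions remain. For affine covers the optimal depth bound lies between
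$2^{\lceil k/2\rceil}-1$ and $2^k-1$, and we do not know the base of the exponential. For
polynomials the gap between our upper and lower bounds is much wider. It would be particularly
interesting to know whether a single polynomial ranking function implies a depth bound that is
independent of its degree, or even polynomial in $n$. In the latter case, one linear program of
polynomial size would prove termination of every rational or real SLC loop that has such a function.

\end{document}
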